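# A Short Proof of the Covariate Selection Rules for Imputation-based Regression Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression calibration with an external validation study, a covariate can enter the measurement error model, the outcome model, both or neither. Tang, Spiegelman, Wu and Wang determined which of these choices are valid, and which are most efficient, under linear models and eight causal diagrams. We give a short proof of their full classification. One projection formula gives the limits of all four estimators. The Cauchy–Schwarz inequality gives a variance bound common to all valid estimators, and the efficient ones attain it. The proof needs no sandwich matrices or pairwise variance comparisons, and it covers vector covariates without change. It also removes two side assumptions and corrects one variance formula.

## 1 Introduction

Regression calibration corrects for error in a continuous exposure in two steps. In the version of Carroll, Ruppert and Stefanski (CRS) [1], a measurement error model (MEM) is fitted in a validation study. Its predictions then replace the true exposure in an outcome model fitted in the main study. The two models need not contain the same covariates. For example, extra predictors of exposure in the MEM can improve precision [2,3].

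Tang et al. [4] classified the four placements of a covariate under eight directed acyclic graphs (DAGs). Their main result, Table 1 below, is the theorem we prove. Their proof, the only one we know, checks validity through a separate covariance identity for each estimator. For efficiency it expands four sandwich matrices and compares the resulting variances in pairs, graph by graph. Two of the comparisons are imported from a companion paper on the Rosner–Spiegelman–Willett method [5], through an equivalence theorem [6].

The closest other work concerns instrumental variables. Inoue and Solon [7] established the variance and efficiency of two-sample two-stage least squares; see also Zhao et al. [8] and Kasenally et al. [9]. Our bound has the form of that variance. Those results fix one set of valid instruments, whereas Table 1 compares different first stages and includes a consistent estimator that uses an invalid instrument. In the one-sample setting, Henckel et al. [10] compare covariate choices through residual variance and instrument strength, an idea we also use. Our contribution is to replace all the comparisons by a single bound that does not depend on where the covariate is placed.

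Section 2 defines the estimators and DAGs. Section 3 states the conditions and the theorem. Section 4 checks the variances against published simulations, and Section 5 is a discussion. The complete proof is in the supplemental material (SM) that follows.

## 2 Causal Estimand and Regression Calibration Estimators

### 2.1 Causal Estimand and Study Design

Let $X$ be the true exposure, $Z$ its surrogate, $Y$ the outcome and $V$ a vector of error-free covariates. The target is $E[Y^x-Y^{x'}\mid V]$, where $Y^x$ is the potential outcome at exposure $x$.

As in the supplement of [4], we have two independent i.i.d. samples from one population. The main study has $m$ observations of $(Z,V,Y)$ and the validation study has $n$ observations of $(X,Z,V)$, with $n/m\to\rho\in(0,\infty)$.

### 2.2 CRS Estimators

The MEM regresses $X$ on $Z$, and possibly $V$, in the validation study. The outcome model regresses $Y$ on the predicted exposure, and possibly $V$, in the main study. Both are least squares fits with an intercept. The estimator is the coefficient of the predicted exposure. It is written $\hat\beta_{(OM)}$, $\hat\beta_{(--)}$, $\hat\beta_{(-M)}$ or $\hat\beta_{(O-)}$ according as $V$ is in both models, neither, the MEM only or the outcome model only.

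### 2.3 Directed Acyclic Graphs

Each DAG contains $X\to Z$ and $X\to Y$, together with a subset of $V\to X$, $V\to Z$ and $V\to Y$. Table 1 lists the eight subsets, numbered as in [4].

## 3 Validity and Efficiency of the Estimators

### 3.1 Identification of the Causal Effect

We assume the following.

- **C.1 Causal structure.** The variables follow one of the eight causal DAGs, with consistency and positivity. In particular, $Y^x\perp X\mid V$ and $Y\perp Z\mid(X,V)$.
- **C.2 Linear outcome.** $E[Y\mid X,V]=\kappa+\beta X+G$, where $G=\gamma^\top V$.
- **C.3 Linear MEM.** $\eta:=E[X\mid Z,V]=\alpha_0+\alpha_1Z+\alpha_2^\top V$.
- **C.4 Nondegeneracy.** Second moments are finite, $(Z,V)$ has a nonsingular covariance matrix, and $\alpha_1$ and $\alpha_1^*:=\operatorname{Cov}(X,Z)/\operatorname{Var}(Z)$ are nonzero.

For efficiency only, we add:

- **C.5 Constant variances.** $\sigma_X^2:=\operatorname{Var}(X\mid Z,V)$ and $\sigma_Y^2:=\operatorname{Var}(Y\mid Z,V)$ are constant. In each population regression, the products of the residual with the regressors have finite variance. Finite fourth moments suffice for this.

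These are the conditions of [4], with the regularity needed to define its estimand, estimators and sandwich variances made explicit. That paper first allows $E[Y\mid X,V]=\kappa+\beta(V)X+g(V)$ and then requires $E[Y\mid Z,V]$ to be linear. Varying $Z$ at fixed $V$ reduces this to C.2, the form used in its supplement. Constant variances are assumed in Section 2.1 of that supplement.

The standard identification argument [1,4] gives $E[Y^x\mid V]=E[Y\mid X=x,V]=\kappa+\beta x+G$, so the target is $\beta(x-x')$. Since $Y\perp Z\mid(X,V)$, averaging C.2 over $X$ given $(Z,V)$ yields

$$E[Y\mid Z,V]=\kappa+\beta\eta+G.\tag{1}$$

### 3.2 Validity and Efficiency

An estimator is *valid* under a DAG if it converges in probability to $\beta$ for every law satisfying the conditions under that DAG. Otherwise it is *biased*. A valid estimator is *efficient* if no other valid estimator among the four ever has a smaller asymptotic variance.

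**Table 1.** The classification of Tang et al. [4].

| DAG | Arrows from $V$ to | $\hat\beta_{(OM)}$ | $\hat\beta_{(--)}$ | $\hat\beta_{(-M)}$ | $\hat\beta_{(O-)}$ |
|---|---|---|---|---|---|
| 1 | $Y$ | valid, efficient | valid | valid | valid, efficient |
| 2 | $Z,Y$ | valid, efficient | biased | valid | biased |
| 3 | $X,Y$ | valid | biased | biased | biased |
| 4 | $X,Z,Y$ | valid | biased | biased | biased |
| 5 | none | valid | valid | valid | valid |
| 6 | $Z$ | valid, efficient | valid | valid, efficient | biased |
| 7 | $X$ | valid | valid | valid, efficient | biased |
| 8 | $X,Z$ | valid | valid | valid, efficient | biased |

**Theorem.**

*(i) Under C.1–C.4, the four estimators converge in probability to*

$$
\begin{aligned}
\beta_{(OM)}&=\beta, &\qquad \beta_{(--)}&=\beta+\frac{\operatorname{Cov}(Z,G)}{\operatorname{Cov}(Z,X)},\\
\beta_{(-M)}&=\beta+\frac{\operatorname{Cov}(X,G)}{\operatorname{Var}(\eta)}, &\qquad \beta_{(O-)}&=\beta\,\frac{\alpha_1}{\alpha_1^*},
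\end{aligned}\tag{2}
$$

*and they are valid or biased as shown in Table 1.*

*(ii) Under C.1–C.5, every valid estimator satisfies $\sqrt m(\hat\beta-\beta)\to N(0,v)$ in distribution, with*

$$v\ \ge\ v_0:=\frac{\sigma_Y^2+\beta^2\sigma_X^2/\rho}{\operatorname{Var}(\eta)}.\tag{3}$$

*Equality holds for every entry marked efficient in Table 1, and for all four estimators under DAG 5.*

Parts (i) and (ii) are proved in Sections S1 and S2 of the SM.

## 4 Comparison with Published Simulations

As a check, we evaluate the variance formula (B2) of the SM in the Gaussian base case of [4], using the coefficients listed in its supplement. When present, the arrows from $V$ to $X$, $Z$ and $Y$ have coefficients 0.4, 0.1 and 0.8. Both arrows from $X$ have coefficient 0.5. The covariate is standard normal, and the errors in $X$, $Z$ and $Y$ have standard deviations 1, 0.5 and 1. The sample sizes are $m=4600$ and $n=400$. The proof does not use this check.

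**Table 2.** Values of $10^3v/m$, with the empirical values from Table 3 of [4] in parentheses.

| DAG | $\hat\beta_{(OM)}$ | $\hat\beta_{(--)}$ | $\hat\beta_{(-M)}$ | $\hat\beta_{(O-)}$ |
|---|---|---|---|---|
| 1 | 1.11 (1.14) | 1.39 (1.44) | 4.59 (4.81) | 1.11 (1.14) |
| 2 | 1.11 (1.14) | | 4.59 (4.81) | |
| 6 | 1.11 (1.14) | 1.15 (1.18) | 1.11 (1.13) | |
| 7 | 1.11 (1.14) | 0.93 (0.96) | 0.84 (0.87) | |
| 8 | 1.11 (1.14) | 0.86 (0.89) | 0.84 (0.87) | |

## 5 Discussion

### 5.1 Summary of Main Results

One rule accounts for every efficient entry. An estimator attains $v_0$ when both of its models capture the conditional means given $(Z,V)$ and the covariates in its outcome model are uncorrelated with $X$.

Two assumptions of [4] are unnecessary. We never use linearity of $E[V\mid Z]$. The condition $\operatorname{Cov}(X-\eta,V)=0$, attached there to four entries of the table, holds automatically.

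### 5.2 A Corrected Variance

Under DAGs 1 and 2, with $\eta$ and $G$ centered, Section S2.3 gives

$$v_{(-M)}=v_0+\frac{E[\eta^2G^2]}{\operatorname{Var}(\eta)^2}+\frac{\sigma_X^2\operatorname{Var}(G)}{\rho\operatorname{Var}(\eta)^2}.\tag{4}$$

The last term is missing from [4]. The derivative matrix in its equation (B5) omits the covariance of the outcome residual with the MEM regressors, which is nonzero when $\gamma\ne0$. The ranking in Table 1 is unaffected.

In the base case, omitting this term turns 4.59 into 1.39. A nominal 95% interval then has asymptotic coverage of about 0.72. This probably explains the coverage of 0.69 reported in [4] and attributed there to finite samples.

### 5.3 Other Structures and Models

The proof uses the graph only through the independences in C.1 and facts (A)–(C) below. It therefore also applies when $V\to X$ or $V\to Z$ is replaced by an unmeasured common cause. The logistic approximations and the extension to effect modification discussed in [4] are separate from Table 1, and we do not treat them.

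---

# Supplemental Material

## S1 Validity of CRS Estimators

### S1.1 Set-up

All regressions have intercepts, so we may assume that $X,Z,V,Y$ have mean zero. Then $\kappa=\alpha_0=0$. Write $\|f\|^2=E[f^2]$. Missing arrows have three consequences.

- **(A) No $V\to Y$ (DAGs 5–8).** Then $Y^x\perp V$, so $G=0$.
- **(B) No $V\to X$ (DAGs 1, 2, 5, 6).** Then $X\perp V$, so $E[\eta V]=E[XV]=0$.
- **(C) Neither $V\to X$ nor $V\to Z$ (DAGs 1, 5).** Then $(X,Z)\perp V$, so $E[ZV]=0$, $\alpha_2=0$ and $\alpha_1=\alpha_1^*$.

Fix any one of the four estimators. Let $\mathcal M$ be the span of its MEM regressors, either $(1,Z)$ or $(1,Z,V)$. Let $\mathcal O$ be the span of its outcome regressors other than the predicted exposure, either $1$ or $(1,V)$. With $\Pi$ denoting orthogonal projection in $L^2$, put

$$h=\Pi_{\mathcal M}X=\Pi_{\mathcal M}\eta,\qquad T=h-\Pi_{\mathcal O}h.$$

Thus $h$ is the population predicted exposure, and $T$ is what remains of it after adjustment.

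We use the Frisch–Waugh–Lovell identity [11,12]: a least squares coefficient equals the slope of the response on the residual of that regressor from the other regressors. It holds both in a sample and in the population.

### S1.2 Limits of the Estimators

Let $\tilde Z$ be the population residual of $Z$ on $(1,V)$. For $(OM)$, $(--)$, $(-M)$ and $(O-)$ respectively,

$$T=\alpha_1\tilde Z,\qquad \alpha_1^*Z,\qquad \eta,\qquad \alpha_1^*\tilde Z.$$

Each is nonzero by C.4. The estimator is therefore a function of sample moments that is continuous at the population moments. By the law of large numbers and (1), it converges in probability to

$$b=\frac{E[TY]}{\|T\|^2}=\frac{\beta E[T\eta]+E[TG]}{\|T\|^2}.\tag{A1}$$

Substituting

$$E[\tilde Z\eta]=\alpha_1\|\tilde Z\|^2,\qquad E[\tilde ZG]=0,\qquad E[Z\eta]=E[ZX]=\alpha_1^*\|Z\|^2,\qquad E[\eta G]=E[XG]$$

gives (2).

### S1.3 Valid and Biased Entries

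By (2), $\hat\beta_{(OM)}$ is always valid, $\hat\beta_{(--)}$ is valid under (A) or (C), $\hat\beta_{(-M)}$ under (A) or (B), and $\hat\beta_{(O-)}$ under (C). These are exactly the valid entries of Table 1.

For the other entries we use the Gaussian family of [4]. Let $V,\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent standard normal variables, and set

$$X=sV+\varepsilon_1,\qquad Z=X+tV+\varepsilon_2,\qquad Y=X+\gamma V+\varepsilon_3.$$

Take $s=2$, $t=1$, $\gamma=1$ when the corresponding arrow is present, and 0 otherwise. For a vector covariate, append independent normal coordinates to $V$. Then

$$\eta=\frac{Z+(s-t)V}{2},\qquad \alpha_1^*=\frac{s(s+t)+1}{(s+t)^2+2}=\frac12+\frac{s^2-t^2}{2\|Z\|^2},$$

and C.1–C.5 hold. By (2), the biases of $\hat\beta_{(--)}$, $\hat\beta_{(-M)}$ and $\hat\beta_{(O-)}$ are nonzero multiples of

$$\gamma(s+t),\qquad \gamma s,\qquad s^2-t^2.$$

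The first vanishes only under (A) or (C), the second only under (A) or (B), and the third only under (C). This proves part (i). ∎

## S2 Efficiency of CRS Estimators

### S2.1 One Variance Formula

Let $r=Y-\Pi_{\mathcal O}Y-bT$ be the population residual of the outcome model. It is orthogonal to $\mathcal O$ and to $h$. Put

$$S=\Pi_{\mathcal M}(r-bT),$$

and let $P_m$ and $P_n$ denote averages over the main and validation studies. We claim that

$$\|T\|^2(\hat\beta-b)=P_m[Tr]+P_n[S(X-h)]+o_p(m^{-1/2}).\tag{B1}$$

This is the usual linearization of a two-step estimator [13], and we derive it directly.

Write the fitted MEM as $h+\delta$. Then $\delta\in\mathcal M$ has coefficients of order $O_p(m^{-1/2})$, by C.5 and the central limit theorem. The main-study residual of $h+\delta$ on $\mathcal O$ is $\hat T=T+\delta+d$, where $d\in\mathcal O$ has coefficients of order $o_p(1)$. Since $Y-b(h+\delta)$ differs from $r-b\delta$ by an element of $\mathcal O$,

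$$
\begin{aligned}
P_m[\hat T^2]\,(\hat\beta-b)&=P_m[\hat T(r-b\delta)]\\
&=P_m[Tr]+P_m[\delta(r-bT)]+P_m[dr]-bP_m[(\delta+d)\delta].
\end{aligned}
$$

Each of the last two terms is $o_p(1)\,O_p(m^{-1/2})$; for $P_m[dr]$ this uses C.5 and the orthogonality of $r$ to $\mathcal O$. Next, $r-bT$ and $S$ have the same inner product with every MEM regressor. The law of large numbers in the two samples therefore gives

$$P_m[\delta(r-bT)]=P_n[\delta S]+o_p(m^{-1/2}).$$

Because $S\in\mathcal M$, the normal equations of the MEM give $P_n[\delta S]=P_n[S(X-h)]$. Finally, $P_m[\hat T^2]\to\|T\|^2$ in probability, which proves (B1).

The two averages in (B1) are independent, and their summands have mean zero and finite variance. Hence $\sqrt m(\hat\beta-b)\to N(0,v)$, where

$$v=\frac{E[T^2r^2]+E[S^2(X-h)^2]/\rho}{\|T\|^4}.\tag{B2}$$

### S2.2 Efficiency Comparison

**The bound.** The variables $T$, $S$, $h$ and $Y-r$ are functions of $(Z,V)$. A conditional second moment is at least the conditional variance, so conditioning on $(Z,V)$ in (B2) gives

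$$v\ \ge\ \frac{\sigma_Y^2}{\|T\|^2}+\frac{\sigma_X^2}{\rho}\,\frac{\|S\|^2}{\|T\|^4}.\tag{B3}$$

Now $\|T\|\le\|\eta\|$, because $T$ is obtained from $\eta$ by two orthogonal projections. Also, since $S,h\in\mathcal M$,

$$E[S\eta]=E[Sh]=E[(r-bT)h]=-b\|T\|^2.$$

The Cauchy–Schwarz inequality, used as in the Cramér–Rao bound, gives $\|S\|/\|T\|^2\ge|b|/\|\eta\|$. A valid estimator has $b=\beta$, so (B3) yields $v\ge v_0$.

**Attainment.** Consider three conditions:

1. $h=\eta$. This holds if $V$ is in the MEM, or under (C).
2. $\eta$ is orthogonal to $\mathcal O$. This holds if $V$ is not in the outcome model, or under (B).
3. $G\in\mathcal O$. This holds if $V$ is in the outcome model, or under (A).

If all three hold, then $T=\eta$, and (1) gives $b=\beta$ and $r=Y-E[Y\mid Z,V]$. Thus $S=-\beta\eta$, and (B2) equals $v_0$.

All three conditions hold for

- $\hat\beta_{(OM)}$ under (B), that is, DAGs 1, 2, 5 and 6;
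- $\hat\beta_{(-M)}$ under (A), that is, DAGs 5–8;
- $\hat\beta_{(O-)}$ under (C), which implies (B), that is, DAGs 1 and 5;
- $\hat\beta_{(--)}$ under (A) and (C) together, that is, DAG 5.

These are the efficient entries of Table 1 together with the row for DAG 5. This proves part (ii). ∎

### S2.3 Derivation of Equation (4)

This calculation is not needed for the theorem. For $\hat\beta_{(-M)}$ under (B), we have $T=h=\eta$ and $r=Y-\beta\eta$. By (1), $E[r\mid Z,V]=G$, so $E[r^2\mid Z,V]=\sigma_Y^2+G^2$ and $S=G-\beta\eta$. Since $E[\eta G]=0$, we have $\|S\|^2=\|G\|^2+\beta^2\|\eta\|^2$. Substitution in (B2) gives (4).
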